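\documentclass[12pt]{amsart}
\usepackage{geometry}
\usepackage{amssymb}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{question}[theorem]{Question}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\Sym}{Sym}

\begin{document}
\title{The sign of the determinant of a Seidel matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove that, for every $\epsilon>0$, the proportion of graphs on $n$ labelled vertices whose Seidel matrix has positive determinant is
\[ \frac12+\frac{e\cos(\pi n/2)}{2\sqrt{\pi n}}+O(n^{-1+\epsilon}). \]
The same formula holds for the proportion with determinant at least $n-1$. The formula for a positive determinant extends to real Wigner matrices with subgaussian entries whose off-diagonal entries have variance one and third moment zero. The constant $e$ then becomes $e^{1-\sigma^2/2}$, where $\sigma^2$ is the variance on the diagonal.
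\end{abstract}

\maketitle

For a simple graph $G_n$ with vertices $v_1,\dots,v_n$, write $S(G_n)$ for its Seidel matrix. This is the symmetric matrix with zero diagonal that records edges by $-1$ and non-edges by $1$. Haemers \cite{Haemers} conjectured that the absolute values of its eigenvalues sum to at least $2n-2$, which is now a theorem \cite{Ak}. Earlier, Ghorbani \cite{Ghorbani} had proved the bound when $|\det S(G_n)|\geq n-1$, and had conjectured that almost all graphs meet this condition. Rizzolo \cite{Riz} proved that they do. The first theorem of \cite{Riz} is printed without the absolute value, although its proof, like the application to energy, concerns $|\det S(G_n)|$. The difference suggests a question.

\begin{question}
What proportion of graphs satisfy $\det S(G_n)\geq n-1$? Which sign of the determinant is more common?
\end{question}

Passing to the complement negates $S(G_n)$, so for odd $n$ the two signs are equally common. For even $n$, complementation, switching and relabelling all preserve the determinant, and symmetry gives no answer. We show that each sign still occurs about half of the time, and we find the size of the bias. For large $n$, positive determinants are in the majority when $n\equiv0\pmod 4$, and negative ones when $n\equiv 2\pmod 4$.

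\begin{theorem}\label{main}
Choose $G_n$ uniformly among the graphs on $\{v_1,\dots,v_n\}$. For every $\epsilon>0$,
\[ \P(\det S(G_n)\geq n-1)=\frac12+\frac{e\cos(\pi n/2)}{2\sqrt{\pi n}}+O(n^{-1+\epsilon}), \]
and the same formula holds for $\P(\det S(G_n)>0)$.
\end{theorem}

As in \cite{Riz}, we treat $S(G_n)$ as a real Wigner matrix. The sign of its determinant records the parity of the number of negative eigenvalues, which the central limit theorems for the log-determinant and the eigenvalue counting function \cite{TaoVu,BM} do not see. For the Gaussian orthogonal ensemble (GOE) the expected sign is known. Indeed, for even $n$ the quadric $u^TMu=0$ in the unit sphere has Euler characteristic $2-2\operatorname{sgn}\det M$, and its mean was found by Podkorytov \cite{Pod}; see also \cite{Bur}. Fixed energy universality \cite{BEYY,LSY} compares Wigner matrices with the GOE, but its errors are much larger than the bias we are looking for. For a single bulk gap, Zhang \cite{Zhang} obtained the rate $n^{-1/2+\epsilon}$ when the entries take sufficiently many values. We need a rate beyond $n^{-1/2}$, at a fixed energy, for entries taking two values. At this precision the answer differs from the Gaussian one: the bias in Theorem \ref{main} is asymptotically $e$ times that of the GOE.

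The proof has two parts. We first add a Gaussian matrix of variance $t$ and compute the expected sign from an exact formula (Lemmas \ref{exact}--\ref{clt}). We then recover the value at $t=0$ by Richardson extrapolation from $t=h,2h,\dots,kh$ (Lemmas \ref{corner}--\ref{extra}). Extrapolation does the work of moment matching in \cite{TV4,Zhang} and of the reverse heat flow in \cite{EPRSY}. It is similar in spirit to the polynomial method of \cite{CGTV}.

It costs nothing to work with a more general matrix. Let $W$ be real symmetric of order $n$, with independent entries on and above the diagonal. The entries above the diagonal have a common subgaussian law with mean $0$, variance $1$ and third moment $0$. The diagonal entries have a common subgaussian law with mean $0$ and variance $\sigma^2\geq0$. Neither law depends on $n$. Let $H^{\rm G}$ be an independent GOE matrix, with variances $1/n$ off the diagonal and $2/n$ on it. Put
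\[ H=\frac{W}{\sqrt n},\qquad H_t=\sqrt{1-t}\,H+\sqrt t\,H^{\rm G},\qquad \beta(t)=\E\chi(H_t), \]
where $\chi(M)=\operatorname{sgn}\det M$ and $\operatorname{sgn}0=0$.

Throughout, $\delta>0$ is small and fixed, and $n$ is large. Implied constants may depend on $\delta$ and on the two laws. We write $O^*(x)$ for $O(n^{C\delta}x)$ with an \emph{absolute} constant $C$. An event has \emph{overwhelming probability} if it fails with probability $O(n^{-D})$ for every $D$. We write $X\prec Y$ if, for every $c>0$, we have $|X|\leq n^cY$ with overwhelming probability.

We use the following results from \cite[Theorems 2.6, 2.9 and 2.10]{BK}, where a zero diagonal is allowed. Let $\varrho$ be the semicircle law on $[-2,2]$, let $\gamma_j$ be its $(j-\frac12)/n$ quantile, and let $m(z)=\int(x-z)^{-1}d\varrho$, so that $m^2+zm+1=0$. Suppose that $\sqrt nM$ is symmetric with independent, centered, uniformly subgaussian entries, of variance one off the diagonal. Then the ordered eigenvalues and the unit eigenvectors of $M$ satisfy
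\begin{equation}\label{rigid}
|\lambda_j-\gamma_j|\prec n^{-2/3}\min(j,n+1-j)^{-1/3},\qquad \|u_j\|_\infty\prec n^{-1/2}.
\end{equation}
Also, for fixed $c>0$, uniformly for $|z|\leq10$ and $\Im z\geq n^{-1+c}$,
\begin{equation}\label{local}
(M-z)^{-1}_{ij}-m(z)\delta_{ij}\prec\sqrt{\frac{\Im m(z)}{n\Im z}}+\frac1{n\Im z}.
\end{equation}
Hence, with overwhelming probability, $\|H\|\leq3$ and
\begin{equation}\label{conseq}
\tr f(H)=n\int f\,d\varrho+O^*(\|f'\|_\infty),\qquad (H-iy)^{-1}_{ij}=m(iy)\delta_{ij}+O^*(n^{-1/2})
\end{equation}
for all $f\in C^1$ and all $|y|\geq n^{-\delta}$. For $|y|>5$ the second estimate comes from the maximum principle outside the circle $|z|=5$. On that circle it follows from \eqref{local} where $|\Im z|\geq n^{-1/2}$, and from Lipschitz continuity elsewhere.

Like \cite{Riz}, we also need \cite[Theorem 1.2]{Versh}. It concerns a symmetric matrix whose entries above the diagonal are i.i.d.\ subgaussian with mean zero and variance one, and whose diagonal is fixed and $O(\sqrt n)$. It says that the eigenvalues satisfy
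\begin{equation}\label{versh}
\P\big(\min_j|\lambda_j|\leq xn^{-1/2}\big)\leq Cx^{1/9}+2e^{-n^c}\qquad(x\geq0),
\end{equation}
with constants depending only on the subgaussian norm and the bound on the diagonal. The Hoeffding, Bernstein and Hanson--Wright inequalities are used in the forms given in \cite{HDP}.

We begin with an identity of Kac--Rice type. Related integrals over the sphere were used for non-Hermitian matrices in \cite{MO}.

\begin{lemma}\label{exact}
Let $A$ be a fixed real symmetric matrix, let $t>0$, and let $y,s$ be independent $N(0,t/n)$ variables. Then
\[ \E\chi(A+\sqrt tH^{\rm G})=\Big(\frac n{2\pi t}\Big)^{n/2}\,\E\int_{\|v\|\leq1}e^{-\frac n{2t}\|(A-y)v\|^2}\det(A-is)\,\Xi\,dv, \]
where $\Xi=1-v^T(A-y)(A-is)^{-1}v$.
\end{lemma}

\begin{proof}
Put $M=A+\sqrt tH^{\rm G}$ and let $u$ be uniform on the unit sphere. Integrating $e^{-\|Mv\|^2}$ in polar coordinates gives $|\det M|^{-1}=\E_u\|Mu\|^{-n}$. So, with $\rho=\frac{nw}{2t(1-w)}$,
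\begin{equation}\label{degree}
\chi(M)=\frac1{\Gamma(n/2)}\,\E_u\int_0^1\rho^{n/2}e^{-\rho\|Mu\|^2}\det M\,\frac{dw}{w(1-w)}.
\end{equation}
With $|\det M|$ in place of $\det M$ the right side equals one, so we may average over $M$ first.

Fix $u$ and $w$, and write $A=\left(\begin{smallmatrix}a&b^T\\ b&A'\end{smallmatrix}\right)$ in an orthonormal basis starting with $u$. If $Y$ has law $N(\mu,\nu)$ and $\gamma=(1+2\rho\nu)^{-1}$, then $\E e^{-\rho Y^2}=\gamma^{1/2}e^{-\rho\gamma\mu^2}$, and weighting by $e^{-\rho Y^2}$ turns the law into $N(\gamma\mu,\gamma\nu)$. Here $\gamma=\frac{1-w}{1+w}$ for the first coordinate of $Mu$, and $\gamma=1-w$ for the others. Therefore
\begin{equation}\label{weight}
\begin{split}
\rho^{n/2}\E e^{-\rho\|Mu\|^2}&=\Big(\frac{nw}{2t}\Big)^{n/2}(1+w)^{-1/2}e^{-\frac{nw}{2t}\left(\|b\|^2+\frac{a^2}{1+w}\right)}\\
&=\Big(\frac{nw}{2t}\Big)^{n/2}\E_ye^{-\frac{nw}{2t}\|(A-y)u\|^2}.
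\end{split}
\end{equation}

A non-principal minor of $\sqrt tH^{\rm G}$ has mean zero, and a principal minor of order $j$ has mean $\E(is)^j$. So in computing the weighted mean of $\det M$ we may replace its lower right block by $A'+is$. With $p(s)=\det(A'+is)$, this mean is
\[ (1-w)\,\E_s\Big[\frac{a\,p(s)}{1+w}-(1-w)\,b^T\adj(A'+is)b-\frac tn\tr\adj(A'+is)\Big]. \]
We have $b^T\adj(A'+is)b=(a+is)p(s)-\det(A+is)$ and $\tr\adj(A'+is)=-ip'(s)$. Moreover, $\frac tn\E p'(s)=\E sp(s)$ and $p(s)=\det(A+is)\,u^T(A+is)^{-1}u$. The mean is thus
\[ (1-w)\,\E_s\det(A+is)\Big[1-w+w\Big(\frac{wa}{1+w}+is\Big)u^T(A+is)^{-1}u\Big]. \]
Under the last weight in \eqref{weight}, the mean of $y$ is $wa/(1+w)$. We may therefore replace this number by $y$, and the bracket becomes $1-wu^T(A-y)(A+is)^{-1}u$. Now substitute into \eqref{degree}, set $v=\sqrt w\,u$, and change $s$ to $-s$.
\end{proof}

In the next two lemmas $n^{-\delta}\leq t\leq1/2$, and the estimates are uniform in $t$. Set
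\[ q=\sqrt{1-t},\qquad \eta=t/q=q^{-1}-q,\qquad X=\tr\arctan(H/\eta). \]

\begin{lemma}\label{laplace}
With overwhelming probability,
\[ \E[\chi(H_t)\mid H]=\sqrt{\frac{2-t}{\pi nt}}\,\Re\big((-i)^ne^{iX}\big)+O^*(n^{-1}). \]
\end{lemma}

\begin{proof}
Fix $H$ with $\|H\|\leq3$ satisfying \eqref{conseq}. Put $A=qH$, and for $\Im z>0$ let
\[ \Phi(z)=\frac{z^2}{2t}+\frac1n\tr\log(A-z). \]
The contributions of $s$ and $-s$ in Lemma \ref{exact} are conjugate, so
\begin{equation}\label{double}
\E[\chi(H_t)\mid H]=\frac n{\pi t}\Re\int_0^\infty\!\!\int_\R e^{n\Phi(is)-n\Re\Phi(y+it)}\Lambda(y,s)\,dy\,ds.
\end{equation}
Here
\[ \Lambda(y,s)=\E_v\big[e^{-\frac{nt}2(1-\|v\|^2)}\mathbf 1_{\|v\|\leq1}\,\Xi\big], \]
and $v$ is a centered Gaussian vector with covariance $\frac tn((A-y)^2+t^2)^{-1}$.

Let $\nu$ be the semicircle law of variance $1-t$. Its Stieltjes transform $g$ satisfies $z=-(1-t)g-1/g$. Thus $g(it)=i$ and $g'(it)=-1/(2-t)$, and $-\Re g(z)$ has the sign of $\Re z$. The first two facts give
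\begin{equation}\label{moments}
\int\frac{d\nu}{x^2+t^2}=\frac1t,\qquad\int\frac{d\nu}{(x^2+t^2)^2}=\frac1{t^3(2-t)}.
\end{equation}
By \eqref{conseq}, $\Phi'(it)=O^*(n^{-1})$ and $\Phi''(it)=\frac2{t(2-t)}+O^*(n^{-1})$. Also $\Phi'''=O^*(1)$ for $\Im z\geq t/2$. In the window $|y|,|s-t|\leq n^{-1/2+\delta}$, the exponential in \eqref{double} therefore equals
\begin{equation}\label{window}
(-i)^ne^{iX}\exp\Big(-\frac{n(y^2+(s-t)^2)}{t(2-t)}\Big)\big(1+O^*(n^{-1/2})\big).
\end{equation}

Next we evaluate $\Lambda$ in the window. We can write $\|v\|^2=n^{-1}\sum_jc_j\xi_j^2$, with independent standard normals $\xi_j$ and $t/20\leq c_j\leq1/t$. Its mean is $\Im g(y+it)+O^*(n^{-1})$, which is $1+O^*(n^{-1})$ because $g'(it)$ is real. By \eqref{moments}, its variance is
\[ V=\frac2{nt(2-t)}\big(1+O^*(n^{-1/2})\big). \]
After standardizing, its characteristic function is $e^{-\theta^2/2}(1+O^*(n^{-1/2}))$ for $|\theta|\leq n^\delta$. The modulus is $\prod_j(1+4\theta^2c_j^2/(n^2V))^{-1/4}$, which decreases in $|\theta|$ and is at most $|\theta|^{-n/4}$ for $|\theta|\geq n^2$. By Fourier inversion, the standardized density is uniformly within $O^*(n^{-1/2})$ of the normal density. By Bernstein's inequality and \eqref{moments}, with overwhelming probability
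\[ \Xi=1-t\int\frac{x\,d\nu}{(x-it)(x^2+t^2)}+O^*(n^{-1/2})=\frac1{2-t}+O^*(n^{-1/2}). \]
Since $\Xi=O^*(1)$ on the unit ball, we obtain
\[ \Lambda(y,s)=\frac2{nt}\cdot\frac{1+O^*(n^{-1/2})}{(2-t)\sqrt{2\pi V}}=\frac{1+O^*(n^{-1/2})}{\sqrt{\pi nt(2-t)}}. \]
The Gaussian factor in \eqref{window} has integral $\pi t(2-t)/n$, so the window contributes the asserted value.

It remains to bound the rest of the integral. From $\partial_y\Re\Phi(y+it)=y/t-\Re g(y+it)+O^*(n^{-1})$ we get
\[ n\Re\big(\Phi(y+it)-\Phi(it)\big)\geq ny^2/2-1\qquad(y\in\R). \]
The function $\Re\Phi(is)$ is concave in $s^2$, so its values at $s=t$ and $s=t\pm n^{-1/2+\delta}$ show that
\[ n\Re\big(\Phi(is)-\Phi(it)\big)\leq-n^{2\delta}\max(1,s^2-t^2)\qquad(s>0,\ |s-t|\geq n^{-1/2+\delta}). \]
Finally, $|\Lambda|\leq1+(3+|y|)\|(A-is)^{-1}\|\leq1+(3+|y|)/s$. Both $|\det(A-is)|$ and $\|\adj(A-is)\|$ are nondecreasing in $s>0$, so the resulting bound on the integrand at $s=1/n$ also holds, up to a constant, for $s<1/n$. The complement of the window thus contributes less than any power of $n$.
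\end{proof}

The next lemma is a quantitative central limit theorem for a linear statistic. We use the standard method of \cite{LP}; see \cite{LS} for finer expansions of this kind.

\begin{lemma}\label{clt}
We have $\E e^{iX}=\sqrt{t/(2-t)}\;e^{(1-t)(1-\sigma^2/2)}+O^*(n^{-1/2})$.
\end{lemma}

\begin{proof}
For $0\leq\theta\leq1$ put $\Omega=e^{i\theta X}$ and $\psi(\theta)=\E\Omega$. For $z=iy$ with $|y|\geq\eta$, put $R=(H-z)^{-1}$ and $Y(z)=\tr R-nm(z)$. Let $K=\Im(H-i\eta)^{-1}$, and note that $m(i\eta)=iq$. If $\partial_{ij}$ denotes differentiation in the variable $H_{ij}=H_{ji}$, then
\[ \partial_{ij}X=(2-\delta_{ij})K_{ij},\qquad\partial_{ij}R_{ij}=-\frac{R_{ii}R_{jj}+R_{ij}^2}{1+\delta_{ij}}. \]
For a centered variable $x$ with cumulants $\kappa_l$, we have \cite[Proposition 3.1]{LP}
\[ \E xf(x)=\sum_{l=1}^p\frac{\kappa_{l+1}}{l!}\E f^{(l)}(x)+O\big(\E|x|^{p+2}\|f^{(p+1)}\|_\infty\big). \]
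Apply this to $\E[\Omega(n+z\tr R)]=\sum_{i,j}\E[H_{ij}R_{ij}\Omega]$, with $p=3$ off the diagonal and $p=1$ on it. The derivatives involved are deterministically $O^*(1)$, so the remainders sum to $O^*(n^{-1/2})$. The second cumulants contribute
\[ \frac1n\E\,\Omega\Big[-(\tr R)^2-\tr R^2+2i\theta\tr KR+(\sigma^2-2)\sum_j(i\theta K_{jj}R_{jj}-R_{jj}^2)\Big]. \]
The third cumulants vanish off the diagonal. For $i\neq j$, \eqref{conseq} shows that $R_{ij}$, $\partial_{ij}X$ and $\partial_{ij}^2X$ are $O^*(n^{-1/2})$, the last because $m(i\eta)^2$ is real. Hence $\partial_{ij}^3(R_{ij}\Omega)=-6m^4\Omega+O^*(n^{-1/2})$ with overwhelming probability.

Let $\kappa$ be the fourth cumulant of $W_{12}$. Using \eqref{conseq} and the identity $n+z\tr R+(\tr R)^2/n=(z+2m)Y+Y^2/n$, we arrive at
\[ (z+2m)\,\E[\Omega Y(z)]=\psi(\theta)\big(i\theta B(z)-m'-(\sigma^2-2)m^2-\kappa m^4\big)+O^*(n^{-1/2}), \]
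where
\[ B(z)=2\int\frac{\eta\,d\varrho(x)}{(x^2+\eta^2)(x-z)}+(\sigma^2-2)qm(z). \]
On the imaginary axis, $m'$ and $m^2$ are even in $y$, while $B$ and $z+2m$ are odd, and $|z+2m|=\sqrt{y^2+4}$. Since
\[ X=\frac12\int_{\eta\leq|y|\leq n^2}Y(iy)\,dy+\tr\arctan(H/n^2), \]
it follows that
\[ \psi'(\theta)=-\theta V\psi(\theta)+O^*(n^{-1/2}),\qquad V=\int_\eta^\infty\frac{B(iy)}{iy+2m(iy)}\,dy. \]
Substitute $y=p^{-1}-p$ with $0<p<q$. Then $m(iy)=ip$, and by partial fractions the integral in $B$ equals $ipq/(1-p^2q^2)$. So
\[ V=\int_0^q\Big(\frac{2q}{1-p^2q^2}+(\sigma^2-2)q\Big)dp=\log\frac{2-t}t+(\sigma^2-2)(1-t). \]
The integrand is nonnegative, so $V\geq0$. Solving the differential equation gives $\psi(1)=e^{-V/2}+O^*(n^{-1/2})$.
\end{proof}

When we combine Lemmas \ref{laplace} and \ref{clt}, the factors that are singular at $t=0$ cancel:
\begin{equation}\label{divisible}
\beta(t)=\frac{\cos(\pi n/2)}{\sqrt{\pi n}}\,e^{(1-t)(1-\sigma^2/2)}+O^*(n^{-1})\qquad(n^{-\delta}\leq t\leq1/2).
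\end{equation}

To extrapolate to $t=0$ we must deal with the discontinuity of $\chi$. We do so by averaging over a small corner of the matrix. Put
\[ h=n^{-\delta},\quad k=\lceil122/\delta\rceil,\quad r=\lfloor n^{\delta/121}\rfloor,\quad L=r^{21},\quad\tau=r^{-24}, \]
and note that $r^{-k}=O(1/n)$. We identify the space $\Sym_r$ of real symmetric $r\times r$ matrices with $\R^d$, where $d=r(r+1)/2$, through the entries on and above the diagonal. We also regard it as the upper left corner of the $n\times n$ matrices. Let $P$ be the projection onto the first $r$ coordinates.

Call a random symmetric matrix $M$ \emph{mixed} if its entries on and above the diagonal are independent and each $M_{ij}$ has the law of $(H_{t_{ij}})_{ij}$ for some $t_{ij}\in[0,1/2]$. For such a matrix write
\[ M=\begin{pmatrix}D&B^T\\ B&M'\end{pmatrix},\qquad D\in\Sym_r. \]
Let $\mu_j$ and $u_j$ be the eigenvalues and unit eigenvectors of $M'$. Let $U$ be the matrix whose columns are the $u_j$ with $|\mu_j|\leq1/n$, let $\ell$ be their number, and put $\Gamma=\sum_{|\mu_j|>1/n}\mu_j^{-1}u_ju_j^T$. Both \eqref{rigid} and \eqref{local} apply to $M'$ after multiplication by $\sqrt{n/(n-r)}$. In particular,
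\begin{equation}\label{minor}
\ell\prec1,\qquad\sum_{|\mu_j|>1/n}|\mu_j|^{-1}\prec n,\qquad\|u_j\|_\infty\prec n^{-1/2},\qquad\Gamma_{ij}\prec1.
\end{equation}

We first show that the expected sign depends smoothly on the corner, up to an error of nearly $1/n$. The decoupling step is the classical one for quadratic forms, as in \cite{BG,Versh}.

\begin{lemma}\label{corner}
For each $t\in[0,1/2]$ there is a smooth function $f_t$ on $\Sym_r$ such that, uniformly in $t$,
\[ \sup_{Z\in\Sym_r}|\E\chi(H_t+Z)-f_t(Z)|=O(r^{46}/n),\qquad\|\partial^\alpha f_t\|_\infty=O(L^{|\alpha|})\quad(|\alpha|\leq k). \]
\end{lemma}

\begin{proof}
Take $M=H_t$, put $\eta_0=r^{12}/n$, and let
\[ K=\sum_{|\mu_j|>1/n}\frac{\eta_0}{\mu_j^2+\eta_0^2}u_ju_j^T,\qquad\text{so that}\quad0\preceq K\preceq\eta_0\Gamma^2. \]
By \eqref{minor}, the entries of $K-\Im(M'-i\eta_0)^{-1}$ are $\prec r^{-12}$. Apply \eqref{local} to $M'$, and apply \eqref{versh} with $x=n^{-9}$ after conditioning on the diagonal. Outside an event of probability $O(1/n)$ we get
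\begin{equation}\label{good}
\|(M')^{-1}\|\leq n^{10},\qquad\ell\leq\sqrt r,\qquad|\Gamma_{ij}|\leq r,\qquad|K_{ij}-\delta_{ij}|\leq r^{-5}.
\end{equation}
We condition on such an $M'$. If $Q=D-B^T(M')^{-1}B$, then $\chi(M+Z)=\chi(M')\chi(Q+Z)$, where $Q+Z$ is taken as an $r\times r$ matrix. We claim that
\begin{equation}\label{fourier}
|\E e^{i\langle T,Q\rangle}|\leq e^{-r^3}\qquad\text{for }T\in\R^d\text{ with }L\leq\|T\|_\infty\leq n/L.
\end{equation}

Choose $a\leq b$ with $|T_{ab}|=\|T\|_\infty=:\theta$. Choose a set $J$ of $\lceil n/\theta\rceil$ rows of $B$, so that $L\leq|J|\leq2n/L$. Let $x$ be column $a$ of $\sqrt nB$ with its entries in $J$ set to zero. Let $y$ be column $b$ with its entries outside $J$ set to zero. These vectors are independent, even if $a=b$. Given all the other entries of $M$,
\[ \langle T,Q\rangle=\phi_1(x)+\phi_2(y)+\frac{\theta'}n\big(x^T\Gamma y+x^T(M')^{-1}UU^Ty\big) \]
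for some real functions $\phi_1,\phi_2$ and some $\theta'$ with $\theta\leq|\theta'|\leq2\theta$.

Cut the ball of radius $n$ in $\R^\ell$ into at most $e^{r^4}$ cells of diameter at most $e^{-2r^3}$. Discard the event $\|y\|>n$, and replace $U^Ty$ by a fixed point of its cell. This changes the expectation by $o(e^{-r^3})$. On each cell the last term of the phase now depends on $x$ alone. So each cell contributes $\E[g_1(x)g_2(y)e^{i\theta'x^T\Gamma y/n}]$ for some functions with $|g_1|,|g_2|\leq1$. By Cauchy--Schwarz in $x$, the squared modulus of this contribution is at most
\begin{equation}\label{product}
\E\prod_{j\notin J}\big|\varphi\big(\theta'(\Gamma z)_j/n\big)\big|.
\end{equation}
Here $z$ is the difference of two independent copies of $y$, and $\varphi$ is the characteristic function of $\sqrt nM_{12}$.

By \eqref{good}, $\tr K_{JJ}\geq|J|/2$ and $\|K_{JJ}\|\leq2|J|r^{-5}$. Also $\E z^TKz=2\tr K_{JJ}$. The Hoeffding and Hanson--Wright inequalities show that, with probability $1-O(e^{-cr^5})$, we have $\|\Gamma z\|_\infty\leq r^4|J|^{1/2}$ and $z^TKz\geq|J|/2$. On this event the arguments of $\varphi$ are $O(r^4L^{-1/2})=o(1)$, and
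\[ \sum_{j\notin J}(\Gamma z)_j^2\geq\frac{n|J|}{2r^{12}}-r^8|J|^2\geq\frac{n|J|}{4r^{12}}. \]
Since $|\varphi(s)|\leq e^{-s^2/4}$ near zero, the product is then at most $e^{-\theta/(16r^{12})}\leq e^{-r^9/16}$. Thus \eqref{product} is $O(e^{-cr^5})$, and summing over the cells proves \eqref{fourier}.

Fix a Schwartz probability density whose Fourier transform is supported in $[-1,1]$. Let $Y\in\Sym_r$ be independent of $M$, with coordinates equal to $L/n$ times independent samples from this density. Let $p$ be the density of $Q+Y$. We show that
\begin{equation}\label{density}
\|\partial^\alpha p\|_1=O(L^{|\alpha|})\qquad(|\alpha|\leq k).
\end{equation}
Take a Schwartz function $\zeta$ whose Fourier transform equals $1$ on $[-1,1]$. Form $\tilde p$ by convolving $p$ with $L\zeta(L\,\cdot)$ in each coordinate that occurs in $\alpha$. Then $\|\partial^\alpha\tilde p\|_1=O(L^{|\alpha|})$. The Fourier transform of $p-\tilde p$ is supported where \eqref{fourier} holds, so $|\partial^\alpha(p-\tilde p)|=O(n^{d+k}e^{-r^3})$. As $d\leq r^2$, this has integral $o(1)$ over the cube $[-n^{13},n^{13}]^d$. Outside the cube, $|\partial^\alpha p|$ and $|\partial^\alpha\tilde p|$ each have integral $o(1)$. Indeed, the entries of $Q$ are at most $n^{12}$ in modulus with overwhelming probability, and the law of $Q$ is convolved with kernels of $L^1$ norm $O(n^k)$ whose mass outside $[-1,1]^d$ is smaller than any power of $n$. This proves \eqref{density}.

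By \eqref{density}, the function $Z\mapsto\chi(M')\E\chi(Q+Y+Z)$ has the required derivative bounds. With overwhelming probability $\|Y\|\leq\omega:=r^2L/n$. In that case $\chi(Q+Y+Z)=\chi(Q+Z)$, unless $Q+Y+Z$ has an eigenvalue in $[-\omega,\omega]$. The probability that its $j$th eigenvalue lies there is at most
\[ \|p-p(\cdot+2\omega I_r)\|_1=O(\omega rL). \]
Summing over $j\leq r$ gives $O(r^{46}/n)$. We obtain $f_t$ by integrating over the matrices $M'$ that satisfy \eqref{good}.
\end{proof}

The next two lemmas show that averaging over the corner also makes $\chi$ smooth in the \emph{other} entries.

\begin{lemma}\label{open}
Uniformly over mixed matrices $M$, the matrix $M-iP$ is invertible with overwhelming probability, and the entries of its inverse are $\prec r$.
\end{lemma}

\begin{proof}
Since $B$ is independent of $M'$, we have $\|B^Tu_j\|_\infty\prec n^{-1/2}$. By \eqref{minor}, the entries of $\Gamma$, $\Gamma B$ and $B^T\Gamma B$ are all $\prec1$. Also $\|D\|\prec1$. Given $M'$, the $r\times\ell$ matrix $\sqrt nB^TU$ has independent, centered, isotropic, uniformly subgaussian rows. Its least singular value is therefore at least $\sqrt r-C(\sqrt\ell+x)$ with probability at least $1-2e^{-x^2}$ \cite[Theorem 4.6.1]{HDP}. Hence it is at least $\sqrt r/2$ with overwhelming probability. The rest of the argument is deterministic.

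Suppose that $(M-iP)v=f$ for some $v,f\in\mathbb C^n$. Write $f=(f_1,f_2)$ and $v=(v_1,Uc+v_2)$ with $U^Tv_2=0$, and put $\omega=\|f\|_1+\|v_1\|$. The two block rows give
\[ v_2=\Gamma(f_2-Bv_1),\qquad B^TUc=f_1-(D-i)v_1-B^Tv_2. \]
The first equation yields $\|v_2\|_\infty\prec\sqrt r\,\omega$ and $\|B^Tv_2\|\prec r\omega$. The second then yields $\|c\|\prec\sqrt{nr}\,\omega$, so $\|Uc\|_\infty\prec\sqrt r\,\omega$. Thus $\|v\|_\infty\prec\sqrt r\,\omega$. On the other hand, the imaginary part of $v^*(M-iP)v=v^*f$ gives $\|v_1\|^2\leq\|v\|_\infty\|f\|_1$. Together these bounds give $\|v\|_\infty\prec r\|f\|_1$, simultaneously for all $v$.
\end{proof}

Let $Z_0\in\Sym_r$ be independent of everything else, with independent coordinates having a fixed smooth density supported in $[-1,1]$. Our substitute for $\chi$ is the bounded function
\[ F(M)=\sum_{j=1}^k(-1)^{j+1}\binom kj\E_{Z_0}\chi(M+j\tau Z_0). \]
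A \emph{position} is a pair $a=(i,j)$ with $i\leq j$. Let $V_a$ be the matrix with ones at $(i,j)$ and $(j,i)$ and zeros elsewhere.

\begin{lemma}\label{smooth}
Let $M_0$ be a real symmetric matrix such that $(M_0-iP)^{-1}$ exists and has entries of modulus at most $r^2$. Let $\mathcal A$ be a set of at most $k$ positions. Then $x\mapsto F(M_0+\sum_{a\in\mathcal A}x_aV_a)$ is smooth for $\|x\|_\infty<2n^{-1/3}$, and for each fixed $l$ its derivatives of order $l$ are $O(r^{30l})$.
\end{lemma}

\begin{proof}
Put $N=M_0+\sum_ax_aV_a+Z$, where $Z\in\Sym_r$ has entries of modulus less than $2k\tau$. The absolute values of the entries of $N-M_0$ sum to $o(r^{-2})$. By the Neumann series, $R=(N-iP)^{-1}$ exists and has entries of modulus at most $2r^2$. Each differentiation of an entry of $R$, in a coordinate of $x$ or $Z$, costs a further factor $O(r^2)$.

Write $R=R_1+iR_2$, with $R_1$ and $R_2$ real symmetric. Then $NR_1+PR_2=I$, and so
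\[ V_a=(NR_1+PR_2)V_a(R_1N+R_2P)=Z_a+N\Theta+\Theta^TN, \]
where $Z_a=PR_2V_aR_2P\in\Sym_r$ and $\Theta=R_1V_a(\frac12R_1N+R_2P)$. The derivative of the determinant at $N$ in the direction $N\Theta+\Theta^TN$ is $2\tr\Theta\det N$. Hence $\chi_\varepsilon=\tanh(\varepsilon^{-1}\det N)$ satisfies
\[ \partial_{x_a}\chi_\varepsilon-Z_a\cdot\nabla_Z\chi_\varepsilon=2\tr\Theta\;\frac{\varepsilon^{-1}\det N}{\cosh^2(\varepsilon^{-1}\det N)}. \]
As $\varepsilon\to0$, the right side tends to zero and $\chi_\varepsilon$ tends to $\chi(N)$, pointwise and boundedly. Let $w(x,Z)$ be smooth and supported where the entries of $Z$ have modulus at most $k\tau$. Integrating by parts and letting $\varepsilon\to0$ gives
\[ \partial_{x_a}\int\chi(N)\,w\,dZ=\int\chi(N)\big(\partial_{x_a}w-\operatorname{div}_Z(wZ_a)\big)dZ. \]
This holds at first in integrated form along segments. That form shows that all integrals of this type are continuous in $x$, so it holds in the classical sense too.

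Now iterate, starting with the density $w$ of $j\tau Z_0$, whose derivatives of order $l$ have $L^1$ norm $O(\tau^{-l})$. The divergence has $d\leq r^2$ terms, and the entries of $Z_a$ are $O(r^4)$. Each step thus costs a factor $O(r^2\cdot r^4\cdot\max(\tau^{-1},r^2))=O(r^{30})$.
\end{proof}

\begin{lemma}\label{extra}
We have $\displaystyle\beta(0)=\sum_{j=1}^k(-1)^{j+1}\binom kj\beta(jh)+O(n^{-1+\delta})$.
\end{lemma}

\begin{proof}
By Lemma \ref{corner}, the $k$th difference of $j\mapsto f_t(j\tau Z_0)$ is $O((\tau dL)^k)=O(r^{-k})$. Therefore
\[ \E F(H_t)=\beta(t)+O(r^{46}/n)\qquad(0\leq t\leq1/2). \]
Write $\Delta\phi(t)=\phi(t+h)-\phi(t)$. It is enough to prove that $\Delta^k\E F(H_t)=O(1/n)$ at $t=0$.

Let $\nu_a(t)$ be the law of the entry of $H_t$ in position $a$, and order the positions. Apply $k$ times the telescoping identity
\[ \Delta\bigotimes_a\nu_a(t)=\sum_a\ \bigotimes_{b<a}\nu_b(t+h)\otimes\Delta\nu_a(t)\otimes\bigotimes_{b>a}\nu_b(t), \]
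which is valid for signed measures as well. This writes the $k$th difference as a sum, over $k$-tuples of positions, of terms
\begin{equation}\label{term}
\int F\,d\bigotimes_a\Delta^{k_a}\nu_a(t_a).
\end{equation}
Here $k_a$ is the multiplicity of $a$ in the tuple, and $0\leq t_a\leq(k-k_a)h$.

Fix a tuple, and let $\mathcal A=\{a:k_a>0\}$. Suppose that $\mathcal A$ has $p$ positions off the diagonal and $p'$ on it. In \eqref{term} the matrix is $M_0+\sum_{a\in\mathcal A}x_aV_a$, where $M_0$ is a mixed matrix with the entries in $\mathcal A$ set to zero. The deleted entries are $\prec n^{-1/2}$. So, by Lemma \ref{open} and the Neumann series, $M_0$ satisfies the hypothesis of Lemma \ref{smooth} with overwhelming probability. The signed measures $\Delta^{k_a}\nu_a$ have total variation at most $2^k$ and subgaussian tails on the scale $n^{-1/2}$. We may therefore restrict to such $M_0$ and to $\|x\|_\infty\leq n^{-1/3}$, replace $F$ by its Taylor polynomial in $x$ of a large fixed degree, and then lift the restriction on $x$. The total error is $O(n^{-2k-1})$.

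The $l$th moment of $\nu_a(t)$ is $n^{-l/2}$ times a smooth function of $t\in[0,1/2]$ that does not depend on $n$. This function is constant for $l\leq3$ off the diagonal, and for $l\leq1$ on it. So a monomial $x^\alpha$ has integral $O(h^kn^{-|\alpha|/2})$, and the integral vanishes unless $|\alpha|\geq4p+2p'$. By Lemma \ref{smooth}, the term \eqref{term} is
\[ O\big(h^k(r^{30}n^{-1/2})^{4p+2p'}+n^{-2k-1}\big). \]
There are $O(n^{2p+p'})$ tuples with given $p$ and $p'$, and $p+p'\leq k$. The sum of all the terms is thus $O((hr^{120})^k+1/n)$. This is $O(1/n)$ because $hr^{120}\leq1/r$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Insert \eqref{divisible} into Lemma \ref{extra}. The $k$th difference of $e^{(1-t)(1-\sigma^2/2)}$ with step $h$ is $O(h^k)=O(1/n)$. Taking $\delta$ small in terms of $\epsilon$, we conclude that
\begin{equation}\label{final}
\E\chi(W)=\frac{e^{1-\sigma^2/2}\cos(\pi n/2)}{\sqrt{\pi n}}+O(n^{-1+\epsilon}).
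\end{equation}

The size of the determinant is handled as in \cite{Riz}. By \eqref{rigid}, with overwhelming probability only $O(\sqrt n)$ eigenvalues of $W$ lie in $[-2,2]$. By \eqref{versh}, with probability $1-O(1/n)$ all the eigenvalues have modulus at least $n^{-10}$. When both events occur,
\[ |\det W|\geq2^{n-O(\sqrt n\log n)}\geq n-1. \]
Hence $\P(\det W\geq n-1)$ and $\P(\det W>0)$ both equal $\frac12(1+\E\chi(W))+O(1/n)$. The matrix $W=S(G_n)$ meets our assumptions with $\sigma=0$, and the theorem follows from \eqref{final}.
\end{proof}

Only the last sentence used the Seidel matrix, so we have also proved the following.

\begin{theorem}
Let $W$ be a real symmetric $n\times n$ matrix with independent entries on and above the diagonal. Suppose that those above the diagonal have a fixed subgaussian law with mean $0$, variance $1$ and third moment $0$, and that those on the diagonal have a fixed subgaussian law with mean $0$ and variance $\sigma^2\geq0$. Then, for every $\epsilon>0$,
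\[ \P(\det W>0)=\frac12+\frac{e^{1-\sigma^2/2}\cos(\pi n/2)}{2\sqrt{\pi n}}+O(n^{-1+\epsilon}). \]
\end{theorem}

Within this class, the leading term of the bias depends only on the variance of the diagonal. The constant $e^{1-\sigma^2/2}$ is $1$ for the GOE, $\sqrt e$ for symmetric matrices of uniform signs, and $e$ for Seidel matrices. The vanishing of the third moment was used in Lemmas \ref{clt} and \ref{extra}. We expect the same leading term without that assumption, but our argument does not prove it.

\begin{thebibliography}{99}

\bibitem{Ak} S.~Akbari, M.~Einollahzadeh, M.~M. Karkhaneei and M.~A. Nematollahi. Proof of a conjecture on the Seidel energy of graphs. \emph{European J. Combin.}, 86:103078, 2020.

\bibitem{BK} F.~Benaych-Georges and A.~Knowles. Lectures on the local semicircle law for Wigner matrices. arXiv:1601.04055.

\bibitem{BG} V.~Bentkus and F.~G\"otze. Optimal rates of convergence in the CLT for quadratic forms. \emph{Ann. Probab.}, 24:466--490, 1996.

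\bibitem{BEYY} P.~Bourgade, L.~Erd\H{o}s, H.-T. Yau and J.~Yin. Fixed energy universality for generalized Wigner matrices. \emph{Comm. Pure Appl. Math.}, 69:1815--1881, 2016.

\bibitem{BM} P.~Bourgade and K.~Mody. Gaussian fluctuations of the determinant of Wigner matrices. \emph{Electron. J. Probab.}, 24, 2019.

\bibitem{Bur} P.~B\"urgisser. Average Euler characteristic of random real algebraic varieties. \emph{C. R. Math. Acad. Sci. Paris}, 345:507--512, 2007.

\bibitem{CGTV} C.-F. Chen, J.~Garza-Vargas, J.~A. Tropp and R.~van Handel. A new approach to strong convergence. arXiv:2405.16026.

\bibitem{EPRSY} L.~Erd\H{o}s, S.~P\'ech\'e, J.~A. Ram\'irez, B.~Schlein and H.-T. Yau. Bulk universality for Wigner matrices. \emph{Comm. Pure Appl. Math.}, 63:895--925, 2010.

\bibitem{Ghorbani} E.~Ghorbani. On eigenvalues of Seidel matrices and Haemers' conjecture. \emph{Des. Codes Cryptogr.}, 84:189--195, 2017.

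\bibitem{Haemers} W.~H. Haemers. Seidel switching and graph energy. \emph{MATCH Commun. Math. Comput. Chem.}, 68:653--659, 2012.

\bibitem{LS} B.~Landon and P.~Sosoe. Almost-optimal bulk regularity conditions in the CLT for Wigner matrices. arXiv:2204.03419.

\bibitem{LSY} B.~Landon, P.~Sosoe and H.-T. Yau. Fixed energy universality of Dyson Brownian motion. \emph{Adv. Math.}, 346:1137--1332, 2019.

\bibitem{LP} A.~Lytova and L.~Pastur. Central limit theorem for linear eigenvalue statistics of random matrices with independent entries. \emph{Ann. Probab.}, 37:1778--1840, 2009.

\bibitem{MO} A.~Maltsev and M.~Osman. Bulk universality for complex non-Hermitian matrices with independent and identically distributed entries. arXiv:2310.11429.

\bibitem{Pod} S.~S. Podkorytov. On the Euler characteristic of a random algebraic hypersurface. \emph{J. Math. Sci.}, 104:1387--1393, 2001.

\bibitem{Riz} D.~Rizzolo. Determinants of Seidel matrices and a conjecture of Ghorbani. arXiv:1904.04870.

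\bibitem{TV4} T.~Tao and V.~Vu. Random matrices: universality of local eigenvalue statistics. \emph{Acta Math.}, 206:127--204, 2011.

\bibitem{TaoVu} T.~Tao and V.~Vu. A central limit theorem for the determinant of a Wigner matrix. \emph{Adv. Math.}, 231:74--101, 2012.

\bibitem{Versh} R.~Vershynin. Invertibility of symmetric random matrices. \emph{Random Structures Algorithms}, 44:135--182, 2014.

\bibitem{HDP} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\bibitem{Zhang} A.~Zhang. Quantitative gap universality for Wigner matrices. arXiv:2507.20442.

\end{thebibliography}

\end{document}
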